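\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\tr}[1]{{\rm tr}\!\left[#1\right]}
\newcommand{\trm}{{\rm tr}}
\newcommand{\CH}{{\cal H}}
\newcommand{\Ropt}{R_{\rm opt}}
\newcommand{\Rsep}{R_{\rm sep}}

\begin{document}
\title{Estimating an observable's expectation value for mixed states:\\
the gain from joint measurements and a nearly optimal rule without a prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the estimation of the expectation value of one observable from $N$ copies of a $d$-dimensional mixed state drawn from a unitary invariant ensemble. For pure states it is known to be optimal to measure the observable on each copy. We show that for mixed states a joint measurement can beat every adaptive separate measurement in mean squared error by the factor $\min\{d,1+\sqrt{N/d}\}$, up to $\ln d$. This is the largest possible order among ensembles whose excess purity has bounded relative variance. We then construct a single joint measurement, defined by hook lengths of Young diagrams, that is nearly optimal for all ensembles at once. Its error exceeds that of an optimal observer who knows the ensemble by at most a fraction $O(\ln^6(N+1)/d)$ of the pure-state error, and the order $1/d$ cannot be improved.
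\end{abstract}

\maketitle

\section{Introduction}
Expectation values are the usual output of a quantum experiment, and they always have to be inferred from finitely many copies of a state. The customary recipe is to measure the observable $\Omega$ on each of the $N$ copies and average the outcomes. Is there anything substantially better?

One may change both the treatment of the data and the measurement. In a separate measurement the copies are measured one after another, each in a way that may depend on the results so far. In a joint measurement they are treated as one system. Joint measurements are superior when a whole mixed state is to be estimated \cite{Vidal99,Gill00,Bagan06,Chen23}. They can save exponentially many copies when the target is a nonlinear function of the state or a large family of observables \cite{Chen21,Huang22}.

For a single expectation value the known results point the other way. D'Ariano, Giovannetti, and Perinotti asked whether a joint measurement can help, and proved that the sample average is the best unbiased estimate \cite{DGP06}. Hayashi, Horibe, and Hashimoto dropped unbiasedness and minimized the squared error averaged over pure states \cite{HHH06}. Measuring $\Omega$ on each copy remained optimal, while the best estimate became Laplace's rule of succession, which adds the $d$ eigenvalues of $\Omega$ to the data. Marvian and Spekkens extended the optimality of this measurement to other figures of merit and to other priors derived from pure states \cite{MS14}. For mixed states, Ref.~\cite{HHH06} treats one copy of a qubit, finds that the weight of the data depends on the ensemble, and defers the general case.

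A small example shows what changes. Suppose that a qubit is, with equal probabilities, either a uniformly random pure state or the completely mixed state, and that we want the expectation value of $\sigma_z$ from three copies. If measuring $\sigma_z$ gives $1,1,-1$, the best estimate is $2/25$. But we can measure the total spin together with its $z$ component. If the total spin is $1/2$, the state is not pure and the best estimate is $0$. If it is $3/2$, the best estimate is $2/15$. This lowers the mean squared error from $77/750$ to $1/10$.

The gain here is slight, and exploiting it seems to require knowledge of the ensemble. How large can the gain become, and what should an observer do who does not know the ensemble? In classical statistics the second question led from Laplace's rule to the Good--Turing and empirical Bayes methods \cite{Good53,Robbins56}. These compete with an observer who knows the probabilities up to relabeling \cite{OS15,HNSW25}. Nonlinear shrinkage of covariance matrices \cite{LP11} is based on a similar idea. In quantum tomography, Young diagrams have been used to estimate the spectrum \cite{OW16,OW17} and to remove bias \cite{PSW25}, but these results do not bound the distance from the optimum for each ensemble.

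In this paper we answer both questions up to logarithmic factors. The largest gain from joint measurements, among ensembles whose excess purity has bounded relative variance, is
\begin{equation}
 G=\min\{d,\,1+\sqrt{N/d}\} \label{G}
\end{equation}
up to a factor of order $\ln d$ (Theorem 1, Sec.~III). For $N\ge d^3$ the gain is thus exponential in the number of qubits. Knowledge of the ensemble, in contrast, is worth very little. One explicit measurement comes within a fraction of order $1/d$ of the pure-state error from the optimum of every ensemble, up to logarithms of $N$, and no strategy does better (Theorem 2, Sec.~IV).

\section{Optimal estimation}
Let $\CH$ have dimension $d\ge2$, and let $N\ge1$. A strategy consists of a positive-operator-valued measure (POVM) $\{E_a\}$ on $\CH^{\otimes N}$ and real estimates $\omega_a$. Its error is
\begin{equation}
 \Delta(\rho)=\sum_a\tr{E_a\rho^{\otimes N}}(\omega_a-\tr{\rho\Omega})^2 .
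\end{equation}
An {\it ensemble} is a probability distribution of $\rho$ invariant under $\rho\to U\rho U^\dagger$, and $\langle\cdots\rangle$ is the average over it. A multiple of the identity only shifts the estimate, so we take $\Omega$ traceless and nonzero. We define the {\it risk} $R$ of a strategy by
\begin{equation}
 \langle\Delta\rangle=\frac{\trm\Omega^2}{d^2-1}\,R .
\end{equation}
The optimum for pure states \cite{HHH06} then reads
\begin{equation}
 R_{\rm pure}=\frac{d-1}{N+d}.
\end{equation}
The sample average has $R\le d/N$. The constant estimate $0$ has $R=\langle\gamma\rangle$, where $\gamma=\trm\rho^2-1/d$ is the excess purity. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

We use standard facts of Schur--Weyl duality \cite{FH91}. A Young diagram $\lambda$ with $N$ boxes and at most $d$ rows has coordinates $\ell_j=\lambda_j+d-j$. The product of its hook lengths is
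\begin{equation}
 H_\lambda=\frac{\prod_{j\le d}\ell_j!}{\prod_{j<k\le d}(\ell_j-\ell_k)} .
\end{equation}
The corresponding representations of the symmetric and unitary groups have dimensions $m_\lambda=N!/H_\lambda$ and $D_\lambda=\prod_{j<k\le d}(\ell_j-\ell_k)/(k-j)$. With $\Pi_\lambda$ the isotypic projector and $s_\lambda$ the Schur polynomial,
\begin{equation}
 \langle\rho^{\otimes N}\rangle=\sum_\lambda\Phi_\lambda\Pi_\lambda,\qquad
 \Phi_\lambda=\frac{\langle s_\lambda(\rho)\rangle}{D_\lambda}.
\end{equation}
The probability of $\lambda$ is $P_\lambda=m_\lambda D_\lambda\Phi_\lambda$. We use the same notation for diagrams of other sizes.

A {\it step} $e=(\lambda,\mu)$ adds one box to a lower diagram $\lambda$ of size $N$ and gives an upper diagram $\mu$. Put
\begin{equation}
 \Pi_e=(\Pi_\lambda\otimes1)\Pi_\mu,\quad
 w_e=\frac{D_\mu}{D_\lambda},\quad f_e=\frac{\Phi_\mu}{\Phi_\lambda},
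\end{equation}
with $f_e=0$ if $\Phi_\lambda=0$. The $\Pi_e$ are orthogonal projectors, and $\trm_{N+1}\Pi_e=w_e\Pi_\lambda$. For fixed $\lambda$ with $P_\lambda>0$, Pieri's rule gives $\sum_ew_e=d$ and $\sum_ew_ef_e=1$.

To real numbers $F_e$ we associate the $N$-copy observable
\begin{equation}
 \hat\Omega_F=\sum_eF_e\,\trm_{N+1}\left[\Pi_e\,\Omega(N+1)\right], \label{OmegaF}
\end{equation}
where $\Omega(N+1)$ acts on the last factor. It commutes with every $\Pi_\lambda$, and
\begin{equation}
 \frac{\tr{\Pi_\lambda\hat\Omega_F^2}}{m_\lambda D_\lambda}
 =\frac{\trm\Omega^2}{d^2-1}\Big[\sum_ew_eF_e^2-\frac1d\Big(\sum_ew_eF_e\Big)^2\Big], \label{quad}
\end{equation}
where the sums run over the steps from $\lambda$. Indeed, the left side is an invariant quadratic form in the traceless $\Omega$, and hence a multiple of $\trm\Omega^2$. To find the coefficient, sum over an orthonormal basis $\{\Omega_k\}$ of Hermitian operators, use $\sum_k(\trm_{N+1}[T\Omega_k(N+1)])^2=\trm_{N+1}T^2$, and subtract the term belonging to the identity.

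We now complete the square, following Personick \cite{Personick71}. The definition of $f_e$ gives $\langle\rho^{\otimes N}\tr{\rho\Omega}\rangle=\langle\rho^{\otimes N}\rangle\hat\Omega_f$. For any strategy, $A=\sum_a\omega_aE_a$ satisfies $\sum_a\omega_a^2E_a\ge A^2$. Together with Eq.~(\ref{quad}), this yields
\begin{align}
 \langle\Delta\rangle&\ge\sum_\lambda\Phi_\lambda\tr{\Pi_\lambda(A-\hat\Omega_f)^2}
 +\frac{\trm\Omega^2}{d^2-1}\Ropt, \label{square}\\
 \Ropt&=\langle\trm\rho^2\rangle-\sum_eP_\lambda w_ef_e^2 . \label{Ropt}
\end{align}
Equality holds if we measure $A$ and report the eigenvalue. Thus $\Ropt$ is the minimal risk, and measuring $\hat\Omega_f$ attains it. In the example of Sec.~I we get $\Ropt=3/20$, that is, $\langle\Delta\rangle=1/10$. Measuring $\hat\Omega_F$ instead has risk
\begin{equation}
 R(F)\le\Ropt+\sum_eP_\lambda w_e(F_e-f_e)^2 . \label{excess}
\end{equation}

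We also need an explicit lower bound on $\Ropt$. Consider first the ensemble with fixed spectrum $p_1\ge\dots\ge p_d$. The error of $\hat\Omega_f$ at a given $\rho$, summed over an orthonormal basis of observables, does not change when $\rho$ is rotated. The identity contributes nothing, so this sum equals $\Ropt$. Define the unit-trace operator $\sigma$ by $\tr{\sigma\Omega}=\trm[\rho^{\otimes N}\hat\Omega_f]$. It rotates together with $\rho$. It is therefore diagonal in the eigenbasis of $\rho$, with entries $q_j$.

The squared biases of the diagonal observables add up to
\[
 \sum_j(q_j-p_j)^2=\frac1d\sum_{j<k}\big[(q_j-q_k)-(p_j-p_k)\big]^2 .
\]
For $p_j\ne p_k$, let $X$ be either of the two normalized off-diagonal observables in the $jk$ plane. A suitable rotation gives $\dot\rho=(p_j-p_k)X$ and $\dot\sigma=(q_j-q_k)X$. Its quantum Fisher information is $2(p_j-p_k)^2/(p_j+p_k)$ per copy. By the quantum Cram\'er--Rao inequality \cite{Helstrom76}, the two observables together contribute a variance of at least $\xi^2(p_j+p_k)/N$, where $\xi=(q_j-q_k)/(p_j-p_k)$. Minimizing over $\xi$ for each pair, we obtain
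\begin{equation}
 \Ropt\ge\sum_{p_j>p_k}\frac{(p_j-p_k)^2}{d+N(p_j-p_k)^2/(p_j+p_k)} . \label{CR}
\end{equation}
For pure states this is an equality.

The numerators in Eq.~(\ref{CR}) add up to $d\gamma$. Since $(p_1-p_d)^2\le2\gamma$ and $p_1\ge1/d$,
\[
 \frac{(p_j-p_k)^2}{p_j+p_k}\le2(\sqrt{p_1}-\sqrt{p_d})^2\le\min\{4d\gamma,\sqrt{8\gamma}\}.
\]
Revealing the spectrum can only lower the optimal risk. Hence, for every ensemble,
\begin{equation}
 \Ropt\ge\left\langle\frac{\gamma}{1+\min\{4N\gamma,\ \sqrt{8\gamma}\,N/d\}}\right\rangle . \label{lower}
\end{equation}

\section{Estimation with separate measurements}
Let $\Rsep$ be the infimum of the risk over separate measurements. Each copy is measured once, by an arbitrary POVM chosen in the light of the earlier outcomes and of the ensemble.

An upper bound on the gain follows at once. The fraction in Eq.~(\ref{lower}) increases with $\gamma$, so it is at least $\min\{\gamma,d/N\}/(5G)$. Suppose that
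\begin{equation}
 \langle\gamma^2\rangle\le K\langle\gamma\rangle^2 . \label{K}
\end{equation}
By the Paley--Zygmund inequality, $\gamma\ge\langle\gamma\rangle/2$ with probability at least $1/(4K)$. Since $\Rsep\le\min\{\langle\gamma\rangle,d/N\}$, we find
\begin{equation}
 \Rsep\le40KG\,\Ropt . \label{gainup}
\end{equation}

To show that this order is reached, assume $N\ge d\ln d$ and consider the depolarized pure states
\begin{equation}
 \rho_g=\frac{1/d+\epsilon\ket g\bra g}{1+\epsilon|g|^2},\qquad
 \epsilon^2=\frac{d}{720N\ln d}. \label{spike}
\end{equation}
Here $g\in\mathbb C^d$ has density proportional to $\exp(-d|g|^2-d|g|^4)$.

We shall use the following inequality of Brascamp and Lieb (Theorem 5.1 of Ref.~\cite{BL76}). If a probability density is a centered Gaussian times an even log-concave function, then the absolute moments of order at least one of every linear functional are bounded by those of the Gaussian. In particular $\langle|g|^8\rangle\le C$. Integration by parts gives $\langle|g|^2+2|g|^4\rangle=1$. It follows that $1/4\le|g|^2\le C$ with probability at least $c$.

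Write the spectrum of $\rho_g$ as $p_j=(1-\eta)/d+\eta\,\delta_{j1}$, with $\eta=\epsilon|g|^2/(1+\epsilon|g|^2)$. Then $\gamma=\eta^2(1-1/d)$, so Eq.~(\ref{K}) holds with an absolute constant $K$.

We first bound the optimal risk. Put $k=\lambda_1-\lambda_2$ and $\hat\eta=k/N$. For a step in row $i$ choose $F_e=(1-\hat\eta)/d+\hat\eta\,\delta_{i1}$. For a fixed spectrum, the step in the first row satisfies
\begin{equation}
 w_ef_e\ge p_1,\qquad
 w_e\le\prod_{j=2}^d\frac{k+j}{k+j-1}=1+\frac{d-1}{k+1}.
\end{equation}
The first inequality says $s_\mu\ge p_1s_\lambda$. To see it, give the weight $p_1$ to the letter $d$ and append this letter to the first row of each semistandard tableau. By Eqs.~(\ref{Ropt}) and (\ref{excess}), $R(F)$ is at most the mean over $\lambda$ of
\begin{align*}
 &\trm\rho^2-2\sum_ew_ef_eF_e+\sum_ew_eF_e^2\\
 &\quad\le(\hat\eta-\eta)^2+\frac{d-1}{k+1}\,\hat\eta\Big(\hat\eta+\frac2d\Big)
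 \le(\hat\eta-\eta)^2+\frac{d\hat\eta+2}{N}.
\end{align*}
O'Donnell and Wright proved that the mean of $(\lambda_j-Np_j)^2$ is at most $CN$ for every spectrum and every $j$ (Theorem 1.5 of Ref.~\cite{OW17}). The mean of $(\hat\eta-\eta)^2$ is therefore at most $C/N$. Averaging over $g$, and using $\langle\eta\rangle\le\epsilon$ and $N^{-1/2}\le C\epsilon$, we get
\begin{equation}
 \Ropt\le C\,\frac{1+d\epsilon}{N}. \label{spikeopt}
\end{equation}

Next we show that separate measurements cannot locate $g$. Posterior distributions were used for a related purpose in tomography in Ref.~\cite{Chen23}. Refining a POVM can only help, so we may assume that each has elements $\alpha_a\ket{v_a}\bra{v_a}$ with unit vectors $v_a$. Sums over $a$ may be integrals. In the rest of this section, ${\rm E}$ denotes the average over $g$ and the outcomes.

Let $v_1,\dots,v_s$ be the first $s$ outcomes, and put
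\[
 B_s=\sum_{j\le s}\Big(\ket{v_j}\bra{v_j}-\frac1d\Big),\qquad \chi(u)=u-\ln(1+u).
\]
Up to a constant, the negative logarithm of the posterior density of $g$ is
\begin{align}
 &d|g|^2-\epsilon d\bra gB_s\ket g+\sum_{j\le s}\chi\big(\epsilon d|\braket{v_j}{g}|^2\big)\nonumber\\
 &\qquad+\big[d|g|^4-s\chi(\epsilon|g|^2)\big].
\end{align}
The function $\chi$ is convex and increasing on $u\ge0$. The bracket is a convex increasing function of $|g|^2$, because $s\epsilon^2\le2d$.

Let $\tau$ be the first $s$ at which $B_s\le1/(2\epsilon)$ fails. For $s<\tau$, the posterior is $\exp(-d|g|^2/2)$ times an even log-concave function. For every unit vector $v$, its moments then obey
\begin{equation}
 {\rm E}_s|\braket vg|^2\le\frac2d,\qquad {\rm E}_s|\braket vg|^4\le\frac{12}{d^2}, \label{BL}
\end{equation}
where ${\rm E}_s$ is conditioned on the first $s$ outcomes. In particular ${\rm E}_s\rho_g\le(1+2\epsilon)/d$, and hence ${\rm E}_s\ket{v_{s+1}}\bra{v_{s+1}}\le(1+2\epsilon)/d$.

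Take $\beta=12\epsilon\ln d$, so that $\epsilon\le\beta\le1$. As in the matrix Chernoff bound \cite{AW02}, the Golden--Thompson inequality gives, for $s<\tau$,
\begin{align*}
 {\rm E}_s\trm\,e^{\beta B_{s+1}}
 &\le e^{[(e^\beta-1)(1+2\epsilon)-\beta]/d}\,\trm\,e^{\beta B_s}\\
 &\le e^{5\beta^2/d}\,\trm\,e^{\beta B_s}.
\end{align*}
Optional stopping now shows that
\begin{equation}
 \Pr(\tau\le N)\le d\,e^{-\beta/(2\epsilon)+5N\beta^2/d}=d^{-4}. \label{tau}
\end{equation}

We convert this into a bound on the error by the van Trees argument \cite{GL95}. Let $\partial$ be the derivative along the flow $g\to e^{t\Omega}g$, which preserves volume because $\trm\Omega=0$. Let $S$ be $\partial$ of the logarithm of the joint density of $g$ and the outcomes, and put $\vartheta=\tr{\rho_g\Omega}$. For any estimate $\omega$, which we may assume bounded, integration by parts gives ${\rm E}[(\omega-\vartheta)S]={\rm E}\,\partial\vartheta$. Therefore
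\begin{equation}
 \langle\Delta\rangle\ge({\rm E}\,\partial\vartheta)^2/{\rm E}S^2 . \label{vT}
\end{equation}
Differentiation and the Schwarz inequality give $\partial\vartheta\ge2\epsilon|\Omega g|^2/(1+\epsilon|g|^2)^2$. Thus ${\rm E}\,\partial\vartheta\ge c\epsilon\,\trm\Omega^2/d$.

The score is a sum $S=S_0+S_1+\dots+S_N$ of orthogonal terms, one from the prior and one from each copy. The first is $S_0=-2d(1+2|g|^2)\bra g\Omega\ket g$, and ${\rm E}S_0^2\le C\,\trm\Omega^2$. Given $g$ and the past, $S_s$ is the centered version of $\partial\ln(1+\epsilon d|\braket{v_s}{g}|^2)$. Its conditional variance is consequently at most
\[
 4\epsilon^2d\sum_a\alpha_a|\braket{v_a}{g}|^2|\bra{v_a}\Omega\ket g|^2 .
\]
If $s\le\tau$, Eq.~(\ref{BL}) and $\sum_a\alpha_a|\Omega v_a|^2=\trm\Omega^2$ bound its posterior mean by $48\epsilon^2\trm\Omega^2/d$. If $s>\tau$, we bound it by $4\epsilon^2d|g|^4\trm\Omega^2$ and use Eq.~(\ref{tau}) with the Schwarz inequality. Altogether
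\[
 {\rm E}S^2\le C(1+N\epsilon^2/d)\,\trm\Omega^2\le C\,\trm\Omega^2 ,
\]
and Eq.~(\ref{vT}) becomes
\begin{equation}
 \Rsep\ge c\epsilon^2\ge\frac{c\,d}{N\ln d}. \label{spikesep}
\end{equation}

Equations (\ref{spikeopt}) and (\ref{spikesep}) give $\Rsep/\Ropt\ge cG/\ln d$. For $N<d\ln d$ the same inequality holds for pure states, since then $G\le C\ln d$. We have arrived at the following result.

\medskip\noindent
{\bf Theorem 1.} {\it Let $G$ be given by Eq.~(\ref{G}). Every ensemble obeying Eq.~(\ref{K}) satisfies $\Rsep\le40KG\Ropt$ for every $\Omega$. Conversely, for all $N$ and $d$ there is an ensemble, obeying Eq.~(\ref{K}) with an absolute constant $K$, such that for every $\Omega$
\[
 \Rsep\ge c\,\frac{G}{\ln d}\,\Ropt>0 .
\]}

\section{Estimation without knowledge of the ensemble}
The optimal observable depends on the ensemble only through the numbers $f_e$. We now replace them by numbers computed from $\lambda$ alone. The idea is that an observed diagram is seldom much less probable than its neighbors. Robbins's method \cite{Robbins56} estimates ratios of probabilities from frequencies. We have only one diagram, and will extract the ratios from inequalities.

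Put $n=N+1$ and $L=\ln n$. For a diagram $\lambda$ and a row $i\le d$, write $y=\lambda_i$, $z=\ell_i$, and $a_j=\ell_i-\ell_j$. Define
\begin{equation}
 h(u)=\frac{z!}{\Gamma(z+u+1)}\prod_{j\le d,\,j\ne i}\Big(1+\frac u{a_j}\Big). \label{h}
\end{equation}
For an integer $u$, we have $h(u)\ne0$ exactly when replacing $\ell_i$ by $\ell_i+u$ leaves the coordinates distinct and nonnegative. After sorting, they describe a diagram $\lambda^u$ of size $N+u$, and $|h(u)|=H_\lambda/H_{\lambda^u}$. In pictures, a border strip of $|u|$ boxes has been added or removed.

For the step $e$ from $\lambda$ in row $i$, set
\begin{equation}
 \hat x_e=\max_{k\ge1}\left(\frac{|h(-k)|}{n^3}\right)^{1/k},\qquad
 F^*_e=\frac{\hat x_e^2}{n(z+1)} . \label{rule}
\end{equation}
Only $k\le N$ contribute to the maximum. Our strategy is to measure $\hat\Omega_{F^*}$ and report the eigenvalue. We denote its risk by $R_*$, and aim to prove
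\begin{equation}
 R_*\le\Ropt+\frac{CL^6}{N+d}. \label{goal}
\end{equation}

The risk of a fixed strategy with bounded estimates is linear in the ensemble and continuous in the spectrum. It thus suffices to treat a fixed spectrum with distinct positive eigenvalues. In that case Weyl's character formula and the Harish-Chandra--Itzykson--Zuber integral \cite{HCIZ} give $\Phi_\lambda=\Phi(\ell)$, where
\begin{equation}
 \Phi(\ell)\propto\int dU\,\exp\Big(\sum_{j\le d}\ell_j(U\ln\rho\,U^\dagger)_{jj}\Big).
\end{equation}
The positive constant of proportionality depends only on $\rho$. Hence $\Phi$ is symmetric and log-convex on $\mathbb R^d$, and so increases under majorization. This use of the integral is due to Sra \cite{Sra16}.

For every row define $f=\Phi(\ell+{\bf e}_i)/\Phi(\ell)$, with ${\bf e}_i$ the $i$th unit vector, and define $x>0$ by
\begin{equation}
 f=\frac{x^2}{n(z+1)} .
\end{equation}
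Thus $\hat x_e$ is our estimate of $x_e$. By majorization, $f$ and $x$ do not increase with $i$ when $\lambda$ is fixed. The same holds for the steps that end in a fixed upper diagram.

We begin with crude bounds. The branching rule gives $h(1)=m_\mu/(nm_\lambda)\ge1/n$ for each step, and $\sum_eh_e(1)\le1$. Since $w_e=(z+1)h(1)$ and $w_ef_e\le1$, we have $x_e\le n$. Also $|h(-k)|\le N^k$, because $m_\nu\le m_\lambda$ for $\nu\subset\lambda$, and so $\hat x_e\le n$. Finally, a step has $i\le n$, whence
\begin{equation}
 z+1\ge\max\{1,d-N\}\ge\frac{N+d}{2n}. \label{zlow}
\end{equation}
For every $\lambda$, therefore,
\begin{equation}
 \sum_ew_e(F^*_e-f_e)^2\le\frac{2n^3}{N+d}. \label{crude}
\end{equation}
This proves Eq.~(\ref{goal}) for bounded $n$, and we assume from now on that $n$ is large.

Call $\lambda$ {\it typical} if $P_{\lambda^u}\le n^6P_\lambda$ for all rows and all integers $|u|\le2n$ for which $\lambda^u$ exists. Given $u\neq0$, a diagram $\nu$ arises as $\lambda^u$ in at most $3n$ ways, since its moved coordinate lies in one of the first $3n$ rows. Summing over $\nu$ and $u$, we see that the atypical diagrams have total probability at most $12n^{-4}$. By Eq.~(\ref{crude}), their contribution to Eq.~(\ref{excess}) is at most $C/(N+d)$.

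The dimension formulas give
\begin{equation}
 \frac{P_{\lambda^u}}{P_\lambda}=h(u)^2\,\frac{(N+u)!}{N!}\,\frac{(z+u)!}{z!}\,
 \frac{\Phi(\ell+u{\bf e}_i)}{\Phi(\ell)} . \label{ratio}
\end{equation}
Each of the last three factors is log-convex in $u$ and equals $1$ at $u=0$. At an integer $u$ it is thus at least the $u$th power of its value at $1$. For typical $\lambda$ we obtain the basic inequality
\begin{equation}
 |h(u)|\,x^u\le n^3\qquad(u\in\mathbb Z,\ |u|\le2n). \label{basic}
\end{equation}
In particular $\hat x_e\le x_e$. Let $\delta_e=1-\hat x_e/x_e\in[0,1]$ be the relative error, and note that $\delta_e\le\ln x_e-\ln\hat x_e$.

Equation (\ref{ratio}) at $u=1$ shows that $P_\lambda w_ef_e=(x_e/n)\sqrt{P_\lambda P_\mu}$. A step from a typical diagram therefore satisfies
\begin{equation}
 P_\lambda w_e(F^*_e-f_e)^2\le\frac2n\,(P_\lambda+P_\mu)\,x_ef_e\delta_e^2 .
\end{equation}
By a {\it family} we mean a set of steps with typical lower diagrams that all share the lower diagram, or all share the upper diagram. A family has at most $n$ members. Equation (\ref{goal}) will follow if every family satisfies
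\begin{equation}
 \sum_ex_ef_e\delta_e^2\le\frac{CL^6n}{N+d}. \label{family}
\end{equation}
The steps with $x_e<1$ contribute at most $2n/(N+d)$ by Eq.~(\ref{zlow}), and we discard them.

The proof of Eq.~(\ref{family}) uses four lemmas. Extend $\ell_j$ and $a_j$ to $j>d$ by $\lambda_j=0$, and put $b_j=y+j-i=a_j+\lambda_j$. For any $J\ge i$,
\begin{align}
 h(u)&=q(u)\,\frac{\Gamma(b_J+1)}{\Gamma(b_J+u+1)}\prod_{j>J}\frac{1+u/a_j}{1+u/b_j},\label{split}\\
 q(u)&=\prod_{j\le J,\,j\ne i}\Big(1+\frac u{a_j}\Big).\nonumber
\end{align}
Indeed, the right side of Eq.~(\ref{split}) does not change under $J\to J+1$, and it is Eq.~(\ref{h}) at $J=d$. The first lemma bounds the weights in Eq.~(\ref{family}).

\medskip\noindent
{\it Lemma 1. If $\lambda$ is typical and $Y=y+\sqrt n$, then}
\[
 xf\le\frac{CY^3}{n(d+Y)} .
\]

{\it Proof.} It suffices to show $nf(d+Y)\le CY^2$, which also implies $x\le CY$. Let $s=\lceil\sqrt n\rceil$. Rows $i\ge s$ have $\sqrt n\le Y\le2\sqrt n$, so by monotonicity of $f$ we may assume $i\le s$.

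Take $J=2s$. The polynomial $q$ has degree less than $J$, and $q(0)=1$. In Lagrange interpolation from the nodes $J,\dots,2J$ to $0$, the absolute values of the coefficients add up to at most $(4J)^J/J!\le(4e)^J$. Some node $u$ therefore has $|q(u)|\ge(4e)^{-J}$. The last product in Eq.~(\ref{split}) is at least $1$ for $u\ge0$, so $|h(u)|\ge(CY)^{-u}$.

Moreover $(z+u)!/z!\ge[(z+u)/e]^u$ and $z+u\ge d+Y$. Equation (\ref{ratio}) and typicality now give $[\,nf(d+Y)/(CY^2)\,]^u\le n^6$. Since $u\ge\sqrt n$, the claim follows. $\square$

\medskip
The second lemma shows that the estimate for one step cannot be far below the true value for a step further down.

\medskip\noindent
{\it Lemma 2. If $e,e'$ belong to a family, $m=z_e-z_{e'}>0$, and $x_{e'}\ge1$, then}
\[
 \delta_e\le\ln x_e-\ln x_{e'}+20L/m .
\]

{\it Proof.} We have $2\le m\le n$. Let $\kappa_j$ be the coordinates of the shared diagram, and let $Q(\zeta)=\prod_{j\le d}(\zeta-\kappa_j)/\Gamma(\zeta+1)$.

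If the lower diagram is shared, then $h_e(u)=Q(z_e+u)/[uQ'(z_e)]$, and likewise for $e'$. Hence
\[
 |h_e(1-m)\,h_{e'}(1+m)|=\frac{h_e(1)h_{e'}(1)}{m^2-1}\ge n^{-4}.
\]
Applying Eq.~(\ref{basic}) to $e'$ gives $|h_e(1-m)|\ge n^{-7}x_{e'}^{m-1}$. Thus $\hat x_e\ge x_{e'}n^{-10/(m-1)}$.

If the upper diagram is shared, then $h_e(u)=Q(z_e+u)/[(1-u)Q(z_e)]$. Now $|h_e(-m)h_{e'}(m)|=1/(m^2-1)$, and in the same way $\hat x_e\ge x_{e'}n^{-8/m}$. $\square$

\medskip
For long rows we need to know that the coordinates do not cluster. Let $X\ge100\sqrt n$, and consider a step from a typical diagram with $X\le y<2X$. Choose $J=\lfloor2n/X\rfloor$. Then $i\le J$, and $a_j\ge X/2$ for $j>J$. Define
\[
 M_e(D)=1+\#\{j\le J:\ j\ne i,\ |a_j|\le D\}.
\]
Let $t_e$ be the smallest of the numbers $t=2^kn/X^2$, $k=0,1,\dots$, for which
\begin{equation}
 M_e(D)\le tD\quad\text{for all } D\ge tX. \label{dens}
\end{equation}
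Since $M_e\le2n/X$, we have $t_e\le2\sqrt{2n}/X\le1/30$. The next lemma carries this density bound down to the smallest distances.

\medskip\noindent
{\it Lemma 3. With $t=t_e$, we have $|\ln(x_e/y)|\le CLt$, $\delta_e\le CLt$, and}
\[
 M_e(D)\le CL(1+tD)\quad\text{\it for all } D\ge1 .
\]

{\it Proof.} Put $r=tX$. Equation (\ref{dens}) implies $tr\ge1$. Summed over dyadic shells, it also gives
\begin{equation}
 \sum_{j\le J,\ |a_j|>r}\frac1{|a_j|}\le CLt . \label{shell}
\end{equation}
Let $u$ be real with $|u|\le2r$. The logarithmic derivative of the ratio of gamma functions in Eq.~(\ref{split}) is $-\ln y+O((J+|u|+1)/X)$. That of the last product is
\[
 \sum_{j>J}\frac{\lambda_j}{(a_j+u)(b_j+u)}=O(n/X^2).
\]
Both error terms are $O(t)$, and hence
\begin{equation}
 \ln|h(u)|=\ln|q(u)|-u\ln y+O(t|u|). \label{hq}
\end{equation}
Put $\beta=\ln(x_e/y)$ and $\varphi(u)=\ln|q(u)|+\beta u$. Equation (\ref{basic}) becomes
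\begin{equation}
 \varphi(u)\le3L+Ct|u|\qquad(u\in\mathbb Z,\ |u|\le2r). \label{phi}
\end{equation}

The zeros $-a_j$ of $q$ are distinct nonzero integers. At most $2tr\le r/15$ of them lie in $[-2r,2r]$, and $r\ge30$. We can therefore choose integers $u_\pm$ with $r\le\pm u_\pm\le2r$ and $q(u_\pm)\ne0$. At these points the factors of $q$ with $|a_j|\le4r$, of which there are at most $4tr$, each have modulus at least $1/(4r)$. The other factors are controlled by Eq.~(\ref{shell}). Thus $\ln|q(u_\pm)|\ge-CLtr$.

Equation (\ref{phi}) at $u_\pm$ now gives $|\beta|\le CLt$. Taking $k=-u_-$ in Eq.~(\ref{rule}) and using Eq.~(\ref{hq}) gives $\ln\hat x_e\ge\ln y-CLt$. This proves the first two claims.

We next extend Eq.~(\ref{phi}) to real $u\in[-r,r]$. Let $k<k'$ be consecutive among the integers in $[u_-,u_+]$ that are not zeros of $q$. Within distance $1/2$ of $k$, the function $\varphi$ exceeds $\varphi(k)$ by at most $\sum_j|k+a_j|^{-1}+|\beta|\le CL$. The same holds at $k'$.

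On $(k,k')$ the function $\varphi(u)-\ln|\sin\pi u|$ extends smoothly across the zeros of $q$. It is convex, since its second derivative is
\[
 \sum_{l\in\mathbb Z}\frac1{(u-l)^2}-\sum_{j\le J,\,j\ne i}\frac1{(u+a_j)^2}\ge0 .
\]
It dominates $\varphi$, with equality at half-integers. So $\varphi$ lies below its chord on $[k+1/2,k'-1/2]$. Because $q(0)\ne0$, the function $|u|$ is linear on $[k,k']$. We conclude that $\varphi(u)\le CL+Ct|u|$ throughout $[-r,r]$.

Finally, let $1\le D\le r$. The Poisson formula for a polynomial with real zeros reads
\[
 \frac12\sum_{j\le J,\,j\ne i}\ln\Big(1+\frac{D^2}{a_j^2}\Big)
 =\frac D\pi\int_0^\infty\frac{\ln|q(u)q(-u)|}{u^2+D^2}\,du .
\]
The left side is at least $\frac12(M_e(D)-1)\ln2$. On $[0,r]$ the numerator is $\varphi(u)+\varphi(-u)$, and this range contributes at most $CL(1+tD)$. On $[r,\infty)$ the numerator is at most $\sum_j\ln(1+u^2/a_j^2)$, and
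\[
 \int_r^\infty\ln\Big(1+\frac{u^2}{a_j^2}\Big)\frac{du}{u^2}\le\min\Big\{\frac{CL}r,\frac\pi{|a_j|}\Big\}.
\]
By Eqs.~(\ref{dens}) and (\ref{shell}), this range contributes at most $CLtD$. For $D>r$ the claim is contained in Eq.~(\ref{dens}). $\square$

\medskip
The last lemma adds up the errors by using monotonicity.

\medskip\noindent
{\it Lemma 4. Let $\theta_1\ge\dots\ge\theta_I$, with $I\le n$ and $\theta_1-\theta_I\le V$. Suppose that $0\le\delta_l\le B$, and that $\delta_l\le\theta_l-\theta_{l+m}+B/m$ whenever $l<l+m\le I$. Then $\sum_l\delta_l^2\le C(B^2+BVL)$.}

{\it Proof.} Since $\sum_l(\theta_l-\theta_{l+m})\le mV$, at most $m+m^2V/B$ indices have $\delta_l>2B/m$. Those with $2B/m<\delta_l\le4B/m$ thus contribute at most $16(B^2/m+BV)$. Sum this over $m=2,4,8,\dots$ until $m\ge n$. The remaining indices contribute at most $4B^2/n$. $\square$

\medskip
We can now prove Eq.~(\ref{family}). Order the steps of a family by decreasing $z_e$, and take $\theta=\ln x$.

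For the steps with $y<100\sqrt n$, Lemma 2 allows us to use Lemma 4 with $B=20L$ and $V=L$. This gives $\sum\delta_e^2\le CL^3$. By Lemma 1 their weights are at most $C\sqrt n/(d+\sqrt n)\le Cn/(N+d)$, as required.

Divide the other steps into classes $X\le y<2X$, with $X=100\sqrt n\,2^k$. Within a class, fix a value $t$ of $t_e$, and cut the $z$ axis into cells of length $r=tX$. We claim that the points $z_e$ with $t_e=t$ occupy at most $Cn/r^2$ cells.

If $t=n/X^2$, this holds because the points lie in an interval of length $X+J\le2X$. Otherwise Eq.~(\ref{dens}) fails for $t/2$. Each $z_e$ is then the center of an interval of radius $D\ge r/2\ge1$ that contains more than $tD/2$ of the first $J$ coordinates of the shared diagram. By the Vitali covering lemma we can select disjoint intervals whose threefold dilations cover all the $z_e$. Their radii add up to at most $2J/t$, and each dilation meets at most $10D/r$ cells. The number of cells is thus at most $20J/(tr)\le40n/r^2$.

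Now list the steps with $t_e=t$ in one cell. Their row lengths differ by at most $r$, so Lemma 3 permits $V=CLt$. If $e'$ comes $m$ places after $e$ in the list, then
\[
 m\le M_e(z_e-z_{e'})\le CL\big[1+t(z_e-z_{e'})\big].
\]
Hence either $m\le C L$ or $z_e-z_{e'}\ge cm/(Lt)$. In the first case we use $\delta_e\le CLt$, and in the second Lemma 2. In both cases the hypothesis of Lemma 4 holds with $B=CL^2t$. The cell therefore contributes at most $CL^4t^2$ to $\sum\delta_e^2$.

Multiplying by the number of cells and summing over the $O(L)$ values of $t$, we find $\sum\delta_e^2\le CL^5n/X^2$ for the class. By Lemma 1, its contribution to Eq.~(\ref{family}) is at most $CL^5X/(d+X)\le CL^5n/(N+d)$. There are $O(L)$ classes. This proves Eq.~(\ref{family}), and with it Eq.~(\ref{goal}).

Could another strategy have a much smaller excess risk? Compare the two fixed spectra $(p,1-p,0,\dots,0)$ with $p=3/4$ and with $p'=3/4+1/(10\sqrt N)$. By Eqs.~(\ref{quad}) and (\ref{square}), the two excess risks of any strategy add up to at least
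\begin{equation}
 \frac12\sum_e\min\{P_\lambda,P'_\lambda\}\,w_e(f_e-f'_e)^2 . \label{two}
\end{equation}
Only diagrams with at most two rows occur. We keep the step in the first row, and again write $k=\lambda_1-\lambda_2$. Then
\[
 w_e=\frac{k+2}{k+1}\,\frac{\lambda_1+d}{\lambda_1+2}\le\frac{4(N+d)}N .
\]
The ratio $\pi_k=w_ef_e=s_\mu/s_\lambda$ obeys $\pi_0=1$ and $\pi_k=1-p(1-p)/\pi_{k-1}$. By induction, for $k\ge1$,
\[
 \pi'_k-\pi_k\ge p(1-p)-p'(1-p')\ge\frac1{20\sqrt N}.
\]
The event $k=0$ has probability at most $1/4$, since $m_{(N/2,N/2)}\le2^N/4$ is a Catalan number. By Pinsker's inequality for two commuting product states, the total variation distance of $P$ and $P'$ is less than $1/4$. Hence $\sum_{k\ge1}\min\{P_\lambda,P'_\lambda\}\ge1/2$, and the expression (\ref{two}) is at least $c/(N+d)$.

Since $1/(N+d)=R_{\rm pure}/(d-1)$, we may summarize this section as follows.

\medskip\noindent
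{\bf Theorem 2.} {\it For all $N$, $d$, and $\Omega$, the strategy defined by Eqs.~(\ref{OmegaF}) and (\ref{rule}) satisfies
\[
 R_*\le\Ropt+C\,\frac{\ln^6(N+1)}{d}\,R_{\rm pure}
\]
simultaneously for all ensembles. Conversely, for every strategy there is an ensemble with fixed spectrum on which $R\ge\Ropt+cR_{\rm pure}/d$.}

\section{Discussion and Concluding Remarks}
The two theorems show that the type of measurement matters far more than knowledge of the prior. Take $N=d^3$ and the ensemble (\ref{spike}). Every separate measurement, even one designed for this ensemble, has risk at least $cd/(N\ln d)$. The rule (\ref{rule}), which is not told the ensemble, has risk at most $C\ln^6d/N$. The optimality of separate measurements found in Refs.~\cite{DGP06,HHH06} thus depends in an essential way on unbiasedness or on the choice of pure states.

The rule can be read as a version of Laplace's rule in which the diagram supplies the prior. If $\lambda$ is a single row, then $\hat x=N-O(\sqrt{NL})$ for the first row and $\hat x=0$ for the second. The observable $\hat\Omega_{F^*}$ is then the sum of $\Omega$ over the copies, multiplied by $(\hat x/n)^2/(N+d)$. This approaches the estimate of Ref.~\cite{HHH06}. For a general diagram each row receives its own weight.

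Theorem 2 also gives relative guarantees. The ratio $R_*/\Ropt$ tends to one whenever $\Ropt\gg L^6/(N+d)$. Moreover, if $\gamma\ge1/(N+d)$ throughout the ensemble, then Eq.~(\ref{lower}) gives $\Ropt\ge1/(5N+d)$, so that $R_*\le CL^6\Ropt$.

One may object to averaging over an ensemble at all. Since $\hat\Omega_{F^*}$ is linear and covariant in $\Omega$, the average can be moved from the state to the observable. For every fixed $\rho$, the errors of our rule summed over an orthonormal basis of traceless observables equal the risk $R_*$ for the spectrum of $\rho$. On a system of qubits, Theorem 2 therefore bounds the error averaged over the Pauli strings, each estimated from $N$ copies of one arbitrary state.

Some limitations remain. The ensembles that exhibit the largest gain depend on $N$ and are strongly mixed. Theorem 2 is informative only when $\ln^6N$ is small compared with $d$, and we have not determined the correct logarithmic factors in either theorem. The numbers $F^*_e$ are easily computed from $\lambda$, but we have not studied the size of a circuit that measures $\hat\Omega_{F^*}$.

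\end{document}
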